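# Internal representations away from the decision boundary in saturated tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica symmetric theory predicts that a tree network at its storage limit moves wrong internal representations only as far as the decision boundary, so that all other legal representations keep their a-priori weight $2^{-K}$. We consider Gaussian inputs, unbiased random outputs, any fixed number $K\ge2$ of hidden units and any non-constant decoder with a transitive symmetry group. We prove that every legal representation gains weight, in every solution sufficiently close to saturation. The predicted correlations are therefore not exact for any AND machine with $K\ge2$ or committee machine with odd $K\ge3$. For the AND machine we find the order of the error. The correlations of $n$ units, averaged over the choice of units, differ from the predicted $\frac12-n2^{-K}/K$ by $O(n2^{-5K/2}/K)$, and this order is attained for $n=1$.

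---

The hidden units of a network that stores random patterns must share the work, and the frequencies of their joint states record how they do so. Engel [1] computed these frequencies at saturation under the assumption of replica symmetry (RS); see also [2]. He found a simple rule: representations that already give the right output are left alone, and the others move to the nearest decision boundary. He expected replica symmetry breaking (RSB) to change the resulting correlations little. Malzahn and Engel [3] tested this in one-step RSB for $K=3$. For the committee machine the weight of $(+,+,+)$ rose from $0.125$ to $0.1417$. For the AND machine they found no change and suspected that RS is exact. These calculations are not rigorous.

In this letter we prove that the rule fails for every transitive decoder that has a legal representation away from the boundary, and we determine by how much it fails for the AND machine. Our tool is a Parisi-type formula. Such formulas were recently proved for one spherical perceptron [4] and for multi-species spherical spin glasses [5], and related control problems describe what algorithms can reach [6, 7]. We derive the version we need by the methods of [8–11]. The new results are those on internal representations.

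The network has $K$ hidden units, each with $M=N/K$ inputs and a unit coupling vector $J_k\in\mathbb R^M$. There are $p=\lfloor\alpha N\rfloor$ patterns. Their inputs $\xi^\mu_k$ are independent standard Gaussian vectors, as in [3], and their outputs $\sigma^\mu$ are independent unbiased signs. The fields are $h^\mu_k=J_k\cdot\xi_k^\mu$, and the internal representations are $\tau^\mu=\operatorname{sgn}h^\mu$. A *solution* has non-zero fields and $F(\tau^\mu)=\sigma^\mu$ for all $\mu$. Throughout, the decoder $F$ is non-constant and invariant under a transitive group of permutations of the units.

Given a solution, let $P(\tau)$ be the frequency of $\tau$ among the patterns with output $F(\tau)$. A representation is *at the boundary* if flipping one unit changes $F$. The rule of [1] gives $P(\tau)=2^{-K}$ for all other $\tau$. Let $c_n$ be the average of $\tau^\mu_{k_1}\cdots\tau^\mu_{k_n}$ over the patterns and over the sets of $n$ distinct units.

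Proposition 3 below provides a sharp storage capacity $\alpha_c$. We say that a statement holds *near saturation* if there is $\alpha_0<\alpha_c$ with the following property: for each $\alpha\in(\alpha_0,\alpha_c)$, with probability tending to one as $N\to\infty$, solutions exist and all of them satisfy the statement. This covers in particular the uniformly sampled solutions of [1].

**Theorem 1.** *For every $K\ge2$ and every such decoder there is $c_F>0$ such that, near saturation, $P(\tau)\ge2^{-K}+c_F$ for all $\tau$.*

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for the AND machine with any $K\ge2$, near saturation*

$$c\,\frac{2^{-5K/2}}K\le\frac12-\frac{2^{-K}}K-c_1,\qquad \Big|c_n-\frac12+\frac{n2^{-K}}K\Big|\le C\,\frac{n\,2^{-5K/2}}K\quad(1\le n\le K).\tag{1}$$

We begin with the variational problem. Write $x_\pm=\max(\pm x,0)$, let $Z$ be a standard Gaussian, and put $H(x)=\mathbb P(Z>x)$. Let $L_\sigma\subset\mathbb R^K$ be the union of the closed orthants $\tau$ with $F(\tau)=\sigma$. Let $B$ be Brownian motion in $\mathbb R^K$ with filtration $\mathcal F_s$, and write $D_s=\mathbb E[D|\mathcal F_s]$. The letter $w$ denotes the remaining time, $1-s$ or $1-T$.

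An *order parameter* is a positive, non-increasing, concave, piecewise linear function $\chi$ on $[0,1]$. Put

$$y=-\chi',\quad\gamma=1/\chi,\quad\Gamma(s)=\int_s^1\gamma,\quad\Gamma^\circ(s)=\int_s^1(1-s')\,d\gamma(s')=\Gamma(s)-w\gamma(s),\quad S=\Gamma(0).$$

The measure $dy$ on $[0,1)$ includes an atom $y(0)$ at $0$. For bounded Lipschitz functions $f_\pm$ define

$$\|D\|_\chi^2=\gamma(0)\mathbb E|D|^2+\int_0^1\mathbb E|D-D_s|^2d\gamma(s),\qquad G_\sigma(\chi,f)=\inf_{B_1+D\in L_\sigma}\big\{\|D\|^2_\chi+\mathbb Ef_\sigma(B_1+D)\big\},\tag{2}$$

where $D\in L^2(\mathcal F_1)$. Let $G=(G_++G_-)/2$. We omit $f$ when it vanishes.

This is a control problem of the kind used in [12]. Let $\Lambda_s=\gamma(0)D_0+\int_0^s\gamma\,dD$. Consider the decompositions $D=\int_0^1u\,ds+v$ with $u$ adapted. Completing the square shows that $\mathbb E[\int|u|^2/y\,ds+\gamma(1)|v|^2]$ has minimum $\|D\|_\chi^2$, attained at $u=y\Lambda$, $v=\chi(1)\Lambda_1$. The value $\Phi(s,x)$ of the problem started from $x$ at time $s$ therefore solves

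$$\partial_s\Phi+\tfrac12\nabla^2\Phi=\tfrac y4|\nabla\Phi|^2,\qquad\Phi(1,x)=\min_{h\in L_\sigma}\{\gamma(1)|h-x|^2+f_\sigma(h)\},\tag{3}$$

where $\nabla^2$ is the Laplacian. The optimal path obeys $dX=dB-\frac y2\nabla\Phi\,ds$, its final field $h$ is a minimizer in $\Phi(1,X_1)$, and $\nabla\Phi(s,X_s)$ is a martingale. Where $y$ is constant, $e^{-y\Phi/2}$ solves the backward heat equation. Hence the law of $X$ up to time $T$ has the following density with respect to that of $B$:

$$\exp\Big(\frac12\int_{[0,T)}\big[\Phi(s,B_s)-\Phi(T,B_T)\big]dy(s)\Big).\tag{4}$$

If $h$ is used as the variable in (2), the starting point enters only through $\gamma(s)|\mathbb Eh-x|^2$. So $\Phi(s,x)-\gamma(s)|x|^2$ is concave in $x$. For $f=0$ we thus have

$$\Phi(s,x)\ge\gamma(s)\,\mathbb E\operatorname{dist}(x+B_1-B_s,L_\sigma)^2,\qquad|\nabla\Phi|^2\le4\gamma\Phi,\qquad\nabla^2\Phi\le2K\gamma.\tag{5}$$

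Finally, a single coordinate $x$ is made non-negative by $D=(x+B_1-B_s)_-$. By the Gaussian Poincaré inequality this costs at most

$$\gamma(s)\mathbb E(x+\sqrt wZ)_-^2+\Gamma^\circ(s)H(x/\sqrt w)\le\gamma(s)x_-^2+2\Gamma(s)H(x/\sqrt w).\tag{6}$$

**Proposition 3.** *Let $\alpha_c=\inf_\chi S/G$. The following hold with probability tending to one.*

*(i) If $\alpha<\alpha_c$, solutions exist.*

*(ii) For fixed $\alpha$, $\chi$, $f$ and $\delta>0$, every solution satisfies $p^{-1}\sum_\mu f_{\sigma^\mu}(h^\mu)\ge G(\chi,f)-S/\alpha-\delta$. In particular there are no solutions for $\alpha>\alpha_c$.*

*Proof.* We first work at positive temperature. Let $\mathcal Z=\int\exp\sum_\mu U_{\sigma^\mu}(h^\mu)\,dJ$, with $dJ$ the uniform probability measure and $U_\pm$ bounded and Lipschitz. By uniform approximation we may take $U_\pm$ smooth with bounded derivatives.

Let $q_1,\dots,q_K:[0,1)\to[0,1]$ be non-decreasing step functions. They take the values $q_{k\ell}$ on $[\zeta_\ell,\zeta_{\ell+1})$, where $0=\zeta_0<\dots<\zeta_{\ell_*+1}=1$. Write $h_k$ as a sum of independent Gaussians with variances $q_{k0},q_{k1}-q_{k0},\dots,1-q_{k\ell_*}$. Apply to $U_\sigma(h)$ the operations $\zeta_\ell^{-1}\log\mathbb E_\ell\exp(\zeta_\ell\,\cdot)$ for $\ell=\ell_*+1,\dots,0$, the last being a plain expectation. The average over $\sigma$ is denoted $V_U(q)$.

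Gaussian integration by parts on the Ruelle cascade [10] gives $\delta V_U=-\frac12\sum_k\int Q_k\,\delta q_k$. Here $Q_k$ is the second moment of the martingale of $\partial_kU$ along the tilted path, so it is bounded, non-negative and non-decreasing. Thus $V_U$ extends continuously to all non-decreasing $q$, and

$$\int_\zeta^1q_k\ge\int_\zeta^1\bar q_k\ \text{ for all }k,\zeta\quad\Longrightarrow\quad V_U(q)\le V_U(\bar q).\tag{7}$$

For a single function $q$ put

$$\chi_q(s)=\int_0^1\big(1-\max(s,q(\zeta))\big)d\zeta,\qquad\mathcal S_\eta(q)=\frac12\int_0^1\Big(\frac1{\chi_q(s)+\eta}-\frac1{1-s+\eta}\Big)ds.$$

Since $\chi_q(s)\le1-s$, the quantity $\mathcal S_\eta$ is non-increasing in $\eta$. We claim that for every step function $\bar q<1$ and every $\eta>0$,

$$\limsup M^{-1}\mathbb E\log\mathcal Z\le K\mathcal S_0(\bar q)+K\alpha V_U(\bar q,\dots,\bar q),\tag{8}$$

$$\liminf M^{-1}\mathbb E\log\mathcal Z\ge\inf_q\Big\{\sum_k\mathcal S_\eta(q_k)+K\alpha V_U(q)\Big\}.\tag{9}$$

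Let $R_k=J_k\cdot J_k'$. Enumerate as $C_i$ the kernels $(K^{-1}\sum_k\omega_kR_k)^j$ with rational $\omega\in[0,1]^K$, in such a way that $j\le i$. Add to the exponent the perturbation $M^{1/3}\sum_i2^{-i}x_ig_i(J)$, where $x_i\in[1,3]$ and the $g_i$ are independent Gaussian fields with covariances $C_i$. Also make the number of patterns Poisson. Both changes cost $o(M)$.

We use Panchenko's synchronization theorem in the following form ([9], Theorems 3 and 4, with the cascade approximation of Section 5 there). Suppose that random Gibbs measures $\langle\cdot\rangle$ asymptotically satisfy the Ghirlanda–Guerra identities for all $C_i$. Then along a subsequence the laws of the $R_k$ converge, with quantile functions $q_k\ge0$. Moreover, for finitely many fresh patterns and bounded Lipschitz potentials,

$$\mathbb E\log\Big\langle\exp\sum_jU_j(h^j)\Big\rangle\longrightarrow\sum_jV_{U_j}(q).\tag{10}$$

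Potentials that are bounded above and grow at most quadratically can be truncated. Indeed, by Jensen's inequality, replacing $U$ by $\max(U,-A)$ for one fresh pattern changes $\mathbb E\log\langle e^U\rangle$ by at most

$$\mathbb E\log(1+e^{-A-\langle U\rangle}).\tag{11}$$

This tends to zero as $A\to\infty$, uniformly in the measure, because $\langle U\rangle$ is bounded in $L^2$.

*Proof of (8).* We follow Mourrat's contact point method [8]. Let $\bar q$ have steps $\zeta_\ell$ and values $\bar q_\ell$, and put $t_\ell=\int_{\zeta_\ell}^1\bar q$. Adjoin a Ruelle cascade with parameters $\zeta_\ell$ and leaves $a$. Add the field $\sum_{k,\ell}\sqrt{Mb_{k\ell}}\,z_{k,a|\ell}\cdot J_k$, where $b_{k\ell}\ge0$ and the $z$ are independent standard Gaussian vectors attached to the nodes. With Poisson$(\rho M)$ patterns, set

$$\Psi(\rho)=\max_{b,x}\Big\{\frac1M\mathbb E\log\mathcal Z-\frac12\sum_{k,\ell}b_{k\ell}(1-t_\ell)-10M^{-1/3}\sum_i4^{-i}(x_i-2)^2\Big\}.$$

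By Gaussian concentration of $|z|$, the field contributes at most $\sum(\zeta_\ell b_{k\ell}/2+\sqrt{b_{k\ell}})$. Since $\zeta_\ell<1-t_\ell$, the maximizers lie in a compact set independent of $M$. At a maximizer the derivative in $b_{k\ell}$ is non-positive, which reads

$$\mathbb E\langle R_k\mathbf 1\{a\wedge a'\ge\ell\}\rangle\ge t_\ell.\tag{12}$$

The derivative of $\mathbb E\log\mathcal Z$ in $x_i$ lies in $[0,6M^{2/3}4^{-i}]$, so $x_i\in[2,2.3]$ at a maximizer. Regard $\mathbb E\log\mathcal Z$ as a convex function of the amplitude of $g_i$. By maximality it exceeds its tangent by at most $10u^2$ at distance $u\le M^{1/4}$, for $M$ large. Also $\operatorname{Var}\log\mathcal Z=O(M)$: use bounded differences for the patterns and the usual concentration for the Gaussian fields and the cascade [8]. Convexity with $u=M^{1/4}$ now gives

$$\mathbb E\langle|g_i-\mathbb E\langle g_i\rangle|\rangle=O(M^{1/4})=o(M^{1/3}).$$

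Integration by parts turns this into the Ghirlanda–Guerra identities along any sequence of maximizers.

The event in (12) has probability $1-\zeta_\ell$, by the invariance of the cascade. Every limit $q$ therefore satisfies $\int_{\zeta_\ell}^1q_k\ge t_\ell$. Since $\zeta\mapsto\int_\zeta^1q_k$ is concave, the hypothesis of (7) follows. The function $\Psi$ is Lipschitz, and almost everywhere $\Psi'=\mathbb E\log\langle e^U\rangle$ at a maximizer. So (7) and (10) give $\Psi(K\alpha)\le\Psi(0)+K\alpha V_U(\bar q,\dots,\bar q)+o(1)$.

At $\rho=0$ we drop the perturbation, and the units decouple. Comparison with a Gaussian vector of covariance $I/\lambda$, restricted to norms at least $\sqrt M$, gives

$$\log\int e^{\sqrt Mz\cdot J}dJ\le\frac{|z|^2}{2\lambda}+\frac M2(\lambda-1-\log\lambda)+o(M).$$

Put $\chi_\ell=\chi_{\bar q}(\bar q_\ell)=1-t_\ell-\zeta_\ell\bar q_\ell$. Choose $\lambda_1=1/\chi_0$, $\lambda_{\ell+1}=\lambda_\ell+\zeta_\ell b_\ell$ and $\lambda=\lambda_{\ell_*+1}$. After the Gaussian integrations the $b_0$ terms cancel. Up to $o(1)$, twice the contribution of one unit to $\Psi(0)$ is at most

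$$\frac{\bar q_0}{\chi_0}+\frac{1+\log\chi_0}{\zeta_1}-1+\sum_{\ell=1}^{\ell_*}\Big(\frac1{\zeta_\ell}-\frac1{\zeta_{\ell+1}}\Big)(\log\lambda_{\ell+1}-\chi_\ell\lambda_{\ell+1}).$$

The maximum, at $\lambda_{\ell+1}=1/\chi_\ell$, equals $2\mathcal S_0(\bar q)$. This proves (8).

*Proof of (9).* We use the scheme of Aizenman, Sims and Starr [11]. Take the $x_i$ independent and uniform, so that the Ghirlanda–Guerra identities hold on average ([9], Theorem 2; [10], Section 3.2). Let $A_M=\mathbb E\log\mathcal Z$. Let $A'_M$ and $\langle\cdot\rangle$ refer to the same number of patterns and the same perturbation strength in dimension $M+1$. Along subsequences, (10) gives $A_{M+1}-A'_M\to K\alpha V_U(q)$.

Let $z_k$ be $\sqrt{M+1}$ times the last coordinate of $J_k$, and let $\Omega(z)=(1+1/\eta)^{K/2}e^{-|z|^2/2\eta}$. The weight $\Omega$ has mean $1+o(1)$ under $dJ$. On a slice with fixed $z$, the overlaps differ from those of the $M$-dimensional model by at most $2|z|^2/M$. By Gaussian interpolation, the slice has free energy $A_M+O(|z|^2)$. Jensen's inequality over $z$ then gives

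$$A'_M+\mathbb E\log\langle\Omega(z)\rangle\ge A_M-O(\eta)-o(1).$$

By rotation invariance, $z$ is asymptotically distributed as the field of a fresh pattern. By (10) and (11), the second term therefore tends to $V_{\log\Omega}(q)$. Gaussian integration shows that this equals $-\sum_k\mathcal S_\eta(q_k)$. Summing the increments gives (9) up to $O(\eta)$. Monotonicity of $\mathcal S_\eta$ in $\eta$ removes this error.

*Proof of (ii).* Take $U=-\beta W/2$ with $W_\sigma=f_\sigma+A\min(\operatorname{dist}(\cdot,L_\sigma),1)$. Let $\bar q$ have distribution function $y/\beta$ below $1-\chi(1)/\beta$, and $1$ above. As $\beta\to\infty$ we have $2\mathcal S_0/\beta\to S$. By Laplace's method in the last level, $-2V_U/\beta\to G(\chi,f)$ as $\beta\to\infty$ and then $A\to\infty$.

The pattern matrices have norm $O(\sqrt M)$. Within distance $\epsilon$ of a solution we therefore have $\sum W\le\sum f+O(\epsilon M)$, where $\sum f$ is evaluated at the solution. This neighbourhood has volume $e^{-O(M\log(1/\epsilon))}$. Now use (8) and the concentration of $\log\mathcal Z$, and let $\beta\to\infty$, $\epsilon\to0$ and $A\to\infty$, in that order.

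*Proof of (i).* Take $U=-\frac\beta2\operatorname{dist}(\cdot,L_\sigma)^2$. This is allowed in (9), by (11) applied to one pattern at a time. Put $\eta=1/\beta$ and $\chi^k=\chi_{q_k}+\eta$.

The recursion for $V_U$ composes one-coordinate $L^\zeta$ means, with the larger exponents inside. By Minkowski's inequality no other order gives a larger value. Choose the order in which the coordinates advance in turn through a fine partition of $[0,1]$. Apply the control representation and let the mesh tend to zero. This gives

$$-2V_U(q)\le\mathbb E_\sigma\inf_{B_1+D\in L_\sigma}\sum_k\|D_k\|^2_{\chi^k}.$$

The right side is concave in $(1/\chi^k)_k$ and invariant under the symmetry group of $F$. By transitivity it is at most $G(\bar\chi)$, where $\bar\chi$ is the harmonic mean of the $\chi^k$. This mean is concave, hence a uniform limit of order parameters, so $S(\bar\chi)\ge\alpha G(\bar\chi)$. The right side of (9) is therefore at least $-\frac K2\log(1+\beta)$. Letting $\beta\to\infty$ shows that $\min_J\sum_\mu\operatorname{dist}(h^\mu,L_{\sigma^\mu})^2=o(M)$ in probability.

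It remains to remove this error. We may assume $p>M$. Apply the last conclusion at a slightly larger load, using only $M'\le M-3\delta p$ inputs of each unit. Let $\tau^\mu$ be a legal orthant nearest to $h^\mu$.

We need one fact about a uniformly random $d$-dimensional subspace of $\mathbb R^p$. With probability tending to one, each of its unit vectors has at most $d+\delta p$ coordinates of modulus below $\epsilon/\sqrt p$, for some $\epsilon=\epsilon(\delta)>0$. To see this, represent the subspace as the range of a Gaussian matrix. On the event that its norm is at most $3\sqrt p$, a net and a union bound over sets of rows bound the failure probability by $2^p(C/\epsilon)^d(C\epsilon)^{d+\delta p}$.

Suppose unit $k$ cannot realize the signs $\tau_k^\mu$ with all $M$ inputs. By Gordan's theorem there is a unit vector $\lambda$ with $\sum_\mu\lambda_\mu\xi^\mu_k=0$ and $\tau^\mu_k\lambda_\mu\ge0$. Then

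$$\sum_\mu|\lambda_\mu h_k^\mu|=2\sum_\mu|\lambda_\mu|(\tau^\mu_kh^\mu_k)_-=o(\sqrt M).$$

But $h_k$ and $\lambda$ lie in random subspaces of dimensions $M'$ and $p-M$, and $|h_k|\ge c\sqrt M$. Both are therefore large on at least $\delta p$ common coordinates, so the sum is at least $c\delta\epsilon^2\sqrt M$. This is a contradiction. ∎

We now extract information on $P$. Normalize $\chi(0)=1$, so that $\gamma\ge1$ and $y(T)\le1/(1-T)$. For a legal $\tau$, the trial fields $h_k=\tau_k(\tau_kB_{1,k}+A)_+$ give $G\le C(A)+KH(A)S$. Hence $\alpha_c>0$. Taking $A$ large also shows that $S$ is bounded along any sequence $\chi^{(i)}$ with $S/G\to\alpha_c$. Fix such a sequence. Then

$$\mathcal P:=S-\alpha_cG\to0.$$

Passing to a subsequence, we may assume that $dy^{(i)}$ converges vaguely on $[0,1)$ to a measure $dy^*$. We mostly suppress the index $i$.

Fix an output $\sigma$ and a bounded Lipschitz function $f$. Let $X^\lambda,h^\lambda$ be optimal for the terminal cost $\lambda f$. Then $G_\sigma(\chi,\lambda f)\ge G_\sigma(\chi)+\lambda\mathbb Ef(h^\lambda)$, so Proposition 3 gives the following transfer principle.

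**(T)** *If $a<\liminf_{\lambda\downarrow0}\liminf_i\mathbb Ef(h^\lambda)$, then near saturation the mean of $f(h^\mu)$ over the patterns with output $\sigma$ exceeds $a$.*

Two estimates compare $X^\lambda$ with the unperturbed path $X$. They are uniform in $i$, and both follow from $|\Phi^\lambda-\Phi|\le\lambda\|f\|_\infty$. First, by (4), the laws of $X^\lambda_T$ and $X_T$ agree within a factor $\exp(\lambda\|f\|_\infty/(1-T))$. Second, the remaining displacement $D=h^\lambda-X^\lambda_T-(B_1-B_T)$ satisfies

$$\gamma(T)\,\mathbb E\big[|D|^2\,\big|\,\mathcal F_T\big]\le\Phi(T,X_T^\lambda)+2\lambda\|f\|_\infty.\tag{13}$$

**Lemma 4.** *Let $t,t'$ be standard Gaussian vectors with correlation $s$, and put $A_\tau(s)=\mathbb E[\operatorname{dist}(t,L_{F(\tau)})^2\mathbf 1\{\operatorname{sgn}t'=\tau\}]$. For every $\delta>0$, near saturation,*

$$P(\tau)\ge2^{-K}+\frac12\int A_\tau\,dy^*-\delta.$$

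*Proof.* Let $O_\eta=\{x:\tau_kx_k\ge\eta\text{ for all }k\}$. Take a Lipschitz $f$ with values in $[0,1]$, equal to one on $O_\eta$ and zero outside the open orthant $\tau$. By (6), $\Phi(T,x)\le2KS\,H(2\eta/\sqrt w)$ on $O_{2\eta}$. So $\Phi$ and $y(T)\Phi$ vanish uniformly there as $T\to1$.

By (13), given $X_T^\lambda\in O_{2\eta}$, the probability that $f(h^\lambda)=1$ tends to one as $\lambda\to0$ and $T\to1$. By (4) and (5),

$$\mathbb P(X_T\in O_{2\eta})\ge(1-o(1))\,\mathbb E\Big[\mathbf 1\{B_T\in O_{2\eta}\}\Big(1+\frac12\int_{[0,T)}\mathbb E[\operatorname{dist}(B_1,L_{F(\tau)})^2|\mathcal F_s]\,dy\Big)\Big],$$

where $o(1)$ refers to $T\to1$. Let $i\to\infty$, $\lambda\to0$, $T\to1$ and $\eta\to0$, using Fatou's lemma, and apply (T). ∎

*Proof of Theorem 1.* Each $A_\tau$ is positive on $[0,1)$, so it suffices to show that $dy^*\ne0$. Let $d(x)$ be the displacement from $x$ to its nearest point in $L_\sigma$, which is almost everywhere unique. The RS capacity is given by $1/\alpha_{RS}=\mathbb E|d(B_1)|^2$, with $\sigma$ averaged.

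Suppose $dy^*=0$, so that $\gamma(T)\to1$ for each $T<1$. Use the following displacement. At time $T$ choose the nearest legal orthant $\tau$ and move by $d(B_T)+\kappa\tau$. At time $1$ project onto that orthant. Take $\kappa$ small and then $T$ close to $1$. We get $\mathbb E|D|^2\le1/\alpha_{RS}+\epsilon$, and $\mathbb E|D-D_s|^2\le\epsilon(1-s)$ for $s\ge T$. Thus $G/S\le\gamma(T)(1/\alpha_{RS}+\epsilon)+\epsilon$, and so $\alpha_c\ge\alpha_{RS}$.

We show that in fact $\alpha_c<\alpha_{RS}$. The cause is a jump of $d$, the mechanism of RS instability noted by Bouten [13]. A non-constant Boolean function with at most one pivotal unit at each point is $\pm\tau_k$, which transitivity excludes. So some $\tau$ has two pivotal units $j$ and $k$.

For $\sigma=-F(\tau)$, the function $d_k(x)/x_k$ takes only the values $0$ and $-1$ on the open orthant $\tau$. It takes each on a set of positive measure, as one sees by making $|x_j|$ or $|x_k|$ the smallest modulus. Hence $d$ is not in the Gaussian Sobolev space $W^{1,2}$. By the Hermite expansion, $v(s)=\mathbb E\operatorname{Var}(d(B_1)|\mathcal F_s)$ satisfies $v(s)/(1-s)\to\infty$ as $s\to1$.

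Take $\chi=1-\epsilon(s-1+u)_+$. As $\epsilon\to0$, the optimal $D$ has $\mathbb E|D|^2\to\mathbb E|d|^2$. Uniqueness of the nearest point then gives $D\to d(B_1)$ in $L^2$. Therefore

$$G\ge\frac1{\alpha_{RS}}+\epsilon\int_{1-u}^1v\,ds-o(\epsilon),\qquad S=1+\frac{\epsilon u^2}2+O(\epsilon^2).$$

For $u$ small and then $\epsilon$ small, $S/G<\alpha_{RS}$. ∎

We turn to the three machines of [1]. In the parity machine every representation is at the boundary, and Theorem 1 is compatible with the rule.

For the AND machine, $L_+$ is the positive orthant and $\operatorname{dist}(x,L_-)=m(x)_+$, where $m(x)=\min_kx_k$. Let $\psi(x)=(\#\{k:x_k<0\}-1)_+$, and put

$$\Delta=\sum_{F(\tau)=-1}\psi(\tau)\,\big(P(\tau)-2^{-K}\big).$$

By Theorem 1 all terms are non-negative. Relative to the rule, and after averaging over the units, a mass $P(\tau)-2^{-K}$ has moved from the representations with one minus sign to each $\tau$ with more. One further minus sign changes the averaged product of $n$ units by at most $2n/K$, and by exactly $-2/K$ if $n=1$. Up to the $o(1)$ fluctuation of the output frequencies,

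$$c_1=\frac12-\frac{2^{-K}+\Delta}K,\qquad\Big|c_n-\frac12+\frac{n2^{-K}}K\Big|\le\frac{n\Delta}K.$$

We must therefore prove $\Delta\asymp2^{-5K/2}$. For bounded $K$ this follows from Theorem 1 and $\Delta\le K$. From now on $K$ is large and $c,C$ are absolute constants. Put

$$r=2^{-K}/K^2,\qquad T_0=1-4^{-K},\qquad I_j=\int(1-s)^jdy^*(s).$$

We will show that $I_2\asymp Kr^{3/2}$ and that $\Delta$ has the order of $K^22^{-K}I_2$.

We have $G=(Kg+G_-)/2$, where $g$ is the value of the one-dimensional problem for the half-line. Also $1/\alpha_{RS}=K/4+\frac12\mathbb Em(B_1)_+^2$, so $\alpha_c\le4/K$. Monotonicity of $\Phi$ in $x$ gives $X\ge B$ for the half-line, and $X\le B$ coordinatewise for $L_-$.

Consider independent centred Gaussian coordinates with a common variance in $[\frac12,2]$. Then $\mathbb P(m>x)\le2^{-K}e^{-cKx}$ for $x\ge0$, and $\mathbb P(m>x)\le2^{-K}e^{CK|x|}$ for $x\le0$. Thus

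$$\mathbb Em_+^j\le C2^{-K}K^{-j}\quad(j=1,2,3),\qquad\mathbb Ee^{-cm_-^2/w}\le C2^{-K}\quad(w\le K^{-2}).\tag{14}$$

The same bounds hold with one or two coordinates omitted.

**Lemma 5.** *We have $I_{3/2}\le CKr$. For large $i$ we also have $1-\chi(T_0)\le C/K$, and $\Gamma(s)\le C(1-s)$ for all $s\le T_0$.*

*Proof.* Let $G^T$ be the value of (2) with horizon $T$ in place of $1$. The function $\chi(T\,\cdot)$ is again an order parameter. Brownian scaling therefore gives $\alpha_cG^T\le\int_0^T\gamma$, that is,

$$\Gamma(T)-\mathcal P\le\alpha_c(G-G^T).$$

Follow the optimal path $X^T$ of the shorter problem up to time $T$, and then continue optimally. This shows that $G_\sigma-G_\sigma^T$ is at most the mean of $\Phi(T,x)-\gamma(T)\operatorname{dist}(x,L_\sigma)^2$ at $x=X^T_T$.

For $\sigma=-1$ and $w\le K^{-2}$, this mean is at most $C2^{-K}\Gamma(T)$. To see this, apply (6) to the smallest coordinate with reversed sign, and use $X^T\le B$ and (14). For the half-line, (6) bounds the integrand by

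$$e(x)=\gamma(T)\big[\mathbb E(x+\sqrt wZ)_-^2-x_-^2\big]+\Gamma^\circ(T)H(x/\sqrt w).$$

This function is non-negative and decreasing, and $e(x)+e(-x)=\Gamma(T)$. We obtain

$$\Gamma(T)-\mathcal P\le2\,\mathbb Ee(X^T_T)+CKr\,\Gamma(T).\tag{15}$$

For $\eta>0$ we have $\mathbb Ee(X_T^T)/\Gamma(T)\le1-\mathbb P(X_T^T\ge\eta)+H(\eta/\sqrt w)$. Bound this probability from below by (4) and (5) for horizon $T$, as in Lemma 4. Divide (15) by $\Gamma(T)\ge w$, and let $i\to\infty$, $T\to1$ and $\eta\to0$. For scalar Gaussians $t,t'$ with correlation $s$, the result is

$$\int\mathbb E[t_-^2\mathbf 1\{t'>0\}]\,dy^*(s)\le CKr.$$

The integrand is at least $c(1-s)^{3/2}$, which proves the first claim. Next, $1-\chi(T_0)=\int(T_0-s)_+dy$ has limit at most $2^KI_{3/2}\le C/K$. In particular $\gamma(T_0)\le2$.

Now take $T=T_0$, and suppose that $\Gamma^\circ(T)\ge C'w$ for a large constant $C'$. For $|x|\le\sqrt w$, shifting by $3\sqrt w$ before projecting costs at most

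$$Cw+\Gamma^\circ H(2)\le\Gamma^\circ H(1)\le e(\sqrt w).$$

So in (15) we may replace $e$ on $[-\sqrt w,\sqrt w]$ by the constant $e(\sqrt w)$. The new function is still non-increasing, and $X^T\ge B$. Its mean is therefore at most $\Gamma/2-c\Gamma^\circ\sqrt w$. Since $\Gamma\le2\Gamma^\circ$, (15) gives $(c-C/K)2^{-K}\Gamma^\circ\le\mathcal P$. This is false for large $i$. Hence $\Gamma(T_0)\le C4^{-K}$, and the last claim follows. ∎

**Lemma 6.** $1-\alpha_c/\alpha_{RS}\ge cKr^2$.

*Proof.* In this proof only, take $\chi=1-Ku^{-1/2}(s-1+u)_+$, where $u=c'r$ and $c'$ is a small constant. Then $1\le S\le1+Ku^{3/2}$. For scalar Gaussians with correlation $s$,

$$\mathbb E\,t_-t'_-=\frac s2+b(s),\qquad b(s)=\frac1{2\pi}\int_s^1\arccos z\,dz\asymp(1-s)^{3/2}.\tag{16}$$

For the half-line let $\Lambda=(\int_0^1\gamma\,dB)_-$ and $v_s=\int_0^s\gamma^2$. Completing the square gives

$$\|D\|_\chi^2\ge2\mathbb E\Lambda D-(\mathbb E\Lambda)^2-\int\chi\,d\mathbb E\Lambda_s^2.$$

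If $D\ge-B_1$, then $\mathbb E\Lambda D\ge S/2$. By (16) the two subtracted terms add up to $S/2+v_1\int y\,b(v_s/v_1)\,ds$. Hence $g\ge S/2-CKu^2$.

For $L_-$ put $T=1-u/2$. Then $\|D\|_\chi^2\ge\mathbb E|D|^2+\frac12K\sqrt u\,\mathbb E|D-D_T|^2$. Consider the event that two coordinates $j,k$ of $B_T$ lie in $[2/K,3/K]$ within $\sqrt u$ of each other, while all others exceed $5/K$. It has probability at least $cK2^{-K}\sqrt u$.

Given such a $B_T$, with probability at least $c$ the vector $t=B_1$ has $t_j\in[1/K,4/K]$ and $t_l\ge t_j+\sqrt u$ for all $l\ne j$. In that case a legal $D$ with $|D|^2-t_j^2<\sqrt u/K$ must have $D_j\le-t_j$. It then lies within $(\sqrt u/K)^{1/2}\ll1/K$ of the segment $-[1/K,4/K]\,\mathbf e_j$. The same holds with $j$ and $k$ exchanged.

The vector $D_T$ is at distance at least $1/(2K)$ from one of the two segments. So, with conditional probability at least $c$,

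$$|D|^2-m(t)_+^2+\tfrac12K\sqrt u\,|D-D_T|^2\ge c\sqrt u/K.$$

The left side is never negative, so $G_-\ge\mathbb Em(B_1)_+^2+c2^{-K}u$. Altogether $G/S\ge1/\alpha_{RS}+c2^{-K}u-CK^2u^2$. A small $c'$ gives the claim. ∎

**Lemma 7.** *We have $I_{5/2}\le CKr^2$ and $cKr^{3/2}\le I_2\le CKr^{3/2}$.*

*Proof.* Let $4^{-K}\le u\le K^{-2}$. For the half-line use $D=(B_1)_-$. By (16), $\mathbb E|D-D_s|^2=w/2-b(s)$.

For $L_-$, let $k$ index the smallest coordinate of $B_{1-u}$, and use $D=-(B_{1,k})_+\mathbf e_k$. By (14), both $\mathbb E|D|^2-\mathbb Em(B_1)_+^2$ and $\mathbb E|D-d(B_{1-u})|^2$ are at most $C2^{-K}u$. We claim that

$$\mathbb E|D-D_s|^2\le C2^{-K}w\quad(w\le u),\qquad\mathbb E|D-D_s|^2\le C2^{-K}\sqrt w/K\quad(w\ge u).$$

The first bound is the Poincaré inequality. For the second it suffices to treat $d(B_{1-u})$. By (14) we may assume $\theta:=K\sqrt w\le1$.

For each $j$ let $m'=\min_{l\ne j}x_l$, and approximate $|d_j(x)|$ by $\min\{(x_j)_+,(m'-x_j)_+/\theta\}$. The two differ only when $m'/(1+\theta)<x_j<m'$. The mean square error is thus at most $C\theta\,\mathbb E(m'_+)^3$. The approximation has mean square gradient at most $C\,\mathbb Em'_+/\theta$. The Poincaré inequality and (14) bound the mean conditional variance of $d_j$ by

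$$C2^{-K}\big(\theta/K^3+w/(K\theta)\big)\le C2^{-K}\sqrt w/K^2.$$

Summing over $j$ proves the claim.

Insert these trial displacements into $\mathcal P=1+\int w\,d\gamma-\alpha_cG$, using $\alpha_c\le4/K$. The range $w\le u$ produces an error $CKr\int_{w\le u}w\,d\gamma$. For $w\ge4^{-K}$ this is absorbed by $\int b\,d\gamma$, because $Kr\le\sqrt w/K$ there. For $w<4^{-K}$ it is at most $CKr\,\Gamma(T_0)\le CKru$, by Lemma 5. We get

$$1-\frac{\alpha_c}{\alpha_{RS}}+c\int w^{3/2}d\gamma\le CKru+Cr\int_{w\ge u}\sqrt w\,d\gamma+\mathcal P.\tag{17}$$

First take $u$ to be a large multiple of $r$. The integral on the right is then absorbed on the left. Since $d\gamma\ge y\,ds$, we find $I_{5/2}\le CKr^2$. With Lemma 5, $I_2^2\le I_{3/2}I_{5/2}\le CK^2r^3$.

Next take $u$ to be a small multiple of $r$. For $w\ge u$ we have $d\gamma\le4y\,ds$. Lemma 6 and (17) then give $cKr^2\le Cru^{-1/2}I_2$, which is the lower bound. ∎

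*Proof of Theorem 2, lower bound.* Let $\tau$ have exactly two minus signs, at $j$ and $k$, and let $w\le K^{-2}$. Require $t_j,t_k\in[\sqrt w,2\sqrt w]$ and $t_j',t_k'<0$. For all other $l$, require $t_l\ge\sqrt w$ and $t_l'>0$. This event has probability at least $cw(\frac12-C\sqrt w)^{K-2}\ge cw2^{-K}$. Hence $A_\tau\ge c2^{-K}w^2$.

The range $w>K^{-2}$ contributes at most $KI_{5/2}\ll I_2$ to $I_2$. Summing Lemma 4 over the pairs $j,k$ gives

$$\Delta\ge cK^22^{-K}I_2\ge c2^{-5K/2}.$$

*Upper bound.* We work with $\sigma=-1$ and large $i$. The components of $\nabla\Phi$ are non-negative. By (5), (6) and Lemma 5, for $s\le T_0$,

$$\Phi\le C\big(m_+^2+we^{-m_-^2/2w}\big),\qquad|\nabla\Phi|\le C\big(m_++\sqrt w\,e^{-m_-^2/4w}\big).\tag{18}$$

We first show that, for $\frac12\le s\le T_0$, the density of $X_s$ is at most $C\nu_s$. Here $\nu_s$ is the centred Gaussian density with covariance $(s+1/K)I$.

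We have $y(\frac12)\le CKr$ and $\Phi\le C(1+|x|^2)$. By (4) and Jensen's inequality in $dy$, the density of $X_{1/2}$ relative to that of $B_{1/2}$ is at most $\exp(CKr(K+|x|^2))\le Ce^{|x|^2/K}$. This proves the bound at $s=\frac12$.

For later times, (5) and (18) give $\nabla^2\Phi-x\cdot\nabla\Phi/(s+1/K)\le CK$. So $\nu_s\exp(CK\int_0^sy)$ is a supersolution of the forward equation of $X$. Its exponential factor is bounded, because $\int_0^{T_0}y=1-\chi(T_0)\le C/K$. The density bound follows.

Next let $\psi(s,x)=\mathbb E\psi(x+B_1-B_s)$, so that $\psi(0,0)=2^{-K}\sum_\tau\psi(\tau)$. Itô's formula gives

$$\mathbb E\psi(T_0,X_{T_0})-\psi(0,0)=\frac12\int_0^{T_0}y\sum_k\mathbb E\big[|\partial_k\psi|\,\partial_k\Phi\big]ds,$$

where

$$|\partial_k\psi|\le w^{-1/2}e^{-x_k^2/2w}\min\Big\{1,\sum_{j\ne k}H(x_j/\sqrt w)\Big\}.$$

Suppose first that $w\le K^{-2}$. By (18), the term belonging to $(j,k)$ is at most $C\exp(-c[x_j^2+x_k^2+(m'_-)^2]/w)$, where $m'$ is the minimum of the other coordinates. By the density bound and (14), its mean is at most $Cw2^{-K}$. As $i\to\infty$, these times contribute at most $CK^22^{-K}I_2$.

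For $w>K^{-2}$ use $|\partial_k\psi|\le K$. The martingale property, (18) at time $T_0$ and (14) give $\mathbb E\partial_k\Phi(s,X_s)\le C2^{-K}$. The integral of $y$ over these times is at most $K^3I_{5/2}+o(1)$. They therefore contribute at most $K^C8^{-K}$. By Lemma 7,

$$\mathbb E\psi(T_0,X_{T_0})\le\psi(0,0)+C2^{-5K/2}.\tag{19}$$

It remains to treat the last interval, of length $w=4^{-K}$. Put $\kappa=K\sqrt w$ and $\eta=e^{-K^2/8}$. Take a Lipschitz $f$ with $\psi\le f\le\psi(\cdot-\eta\mathbf 1)$, and use the terminal cost $-\lambda f$. Write $x=X^\lambda_{T_0}$, $t=x+B_1-B_{T_0}$ and $h^\lambda=t+D$. We omit terms that vanish with $\lambda$ uniformly in $i$.

Let $m\le m_2$ be the two smallest coordinates of $x$. For $m_2>-\kappa$, their joint density is at most $CK^22^{-K}e^{-m_2^2/4}$. There are three cases.

(a) Suppose $m\le-\kappa$. By (13) and (18), the conditional probability of $|D|>\eta$ is at most $Ce^{-K^2/4}$. Otherwise $f(h^\lambda)\le\psi(t-2\eta\mathbf 1)$. Hence $\mathbb E[f(h^\lambda)|x]\le\psi(T_0,x)+e^{-cK^2}$.

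(b) Suppose $m>-\kappa$ and $m_2\le2\kappa$. This has probability at most $CK^22^{-K}\kappa^2\le K^C8^{-K}$, and $f\le K$.

(c) Suppose $m>-\kappa$ and $m_2>2\kappa$. Except with probability $e^{-cK^2}$, we have $|t-x|_\infty\le\kappa/2$. If also $f(h^\lambda)>0$, then two coordinates of $h^\lambda$ are below $\eta$. The non-negative quantity $\mathcal E=|D|^2-m(t)_+^2$ is then at least $m_2^2/4$.

Let $k$ index the smallest coordinate of $x$. By (13), the left side of (6) and Lemma 5,

$$\mathbb E[\mathcal E|x]\le\mathbb E\big[(t_k)_+^2-m(t)_+^2\,\big|\,x\big]+Cw\le Cw+C\kappa m_2\mathbf 1\{m_2-m\le\kappa\}+m_2e^{-cK^2}.$$

The second step uses that $t_k=m(t)$ unless $2|t-x|_\infty\ge m_2-m$. Apply Markov's inequality and integrate over $m\in(-\kappa,m_2)$. This case contributes at most

$$CK^32^{-K}\int_{2\kappa}^\infty\frac{w+\kappa^2}{m_2}\,e^{-m_2^2/4}dm_2+e^{-cK^2}\le K^C8^{-K}.$$

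Together with (19), the three cases give $\mathbb Ef(h^\lambda)\le\psi(0,0)+C2^{-5K/2}$. Applying (T) to $-f$ gives $\Delta\le C2^{-5K/2}$. ∎

For the committee machine with odd $K\ge3$, multiply each representation by its output, as in [1]. The rule puts all the gained weight on $\sum_k\tau_k=1$. By Theorem 1 a positive part of it lies on $\sum_k\tau_k\ge3$. So near saturation $c_1$ exceeds the value of [1] by a positive amount. For $K=3$ we get $P(+,+,+)\ge\frac18+c_F$, which proves the direction of the shift computed in [3].

The AND machine thus behaves as [1] expected, in a precise sense. The predicted term $n2^{-K}/K$ has relative error $O(2^{-3K/2})$. For $n=1$ this order cannot be improved, and the formula is exact for no $K\ge2$, contrary to the suspicion in [3].

Our proofs use the rotation invariance of Gaussian inputs. The RS predictions are the same for the $\pm1$ inputs of [1], but we have not proved that the theorems carry over to them. Nor have we estimated how close $\alpha$ must be to $\alpha_c$.
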